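# A Sharp Computational Threshold for Weak-to-Strong Co-Training of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-training uses unlabeled pairs of views to turn weak predictors into accurate ones. For halfspaces this can be done in polynomial time when the views are independent given the label, and Blum and Balcan asked whether independence can be relaxed. We determine how far it can be relaxed under weak dependence, where the views are conditionally independent with probability $c$ and arbitrarily coupled otherwise. For balanced classes the threshold is $c=1/2$. Above it, we give a polynomial-time algorithm that uses one labeled example and needs no margin, centering, or other assumption on the marginals. Below it, we prove a superpolynomial statistical query lower bound, which holds even if one view comes with a teacher of arbitrarily small constant error. If both views have an unbiased teacher, the threshold drops to the rate at which the teachers disagree. We also find the threshold for general class proportions. The hard distributions have inverse-polynomial margin, and their expansion approaches that of independent views. Expansion therefore does not guarantee efficient weak-to-strong learning by statistical queries, although it does guarantee polynomial sample complexity.

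## I. Introduction

Many learning methods improve a predictor by requiring it to agree across two views of an unlabeled example. The views may be two modalities, two augmentations, or the two parts of an input separated by a mask. This principle underlies co-training [1], self-training with consistency regularization [2], contrastive learning [3], [4], and recent accounts of weak-to-strong generalization [5]. Its statistical basis is well understood. If the views share the label and little else, then predictors that agree must be close to functions of the label [6], [7]. Much less is known about when such predictors can be found efficiently.

Halfspaces are the basic test case. When the views are independent given the label, a weak predictor can be improved to any accuracy in polynomial time [1], and one labeled example is enough to start [8]. Blum and Balcan [9] posed the problem of weakening this independence while keeping an efficient algorithm. Blum and Mansour [10] obtained such an algorithm under weak dependence, provided that the separators are homogeneous, the margin is inverse polynomial, and the center of mass is at the origin. To our knowledge, the problem has remained open for general distributions, under both weak dependence and the more permissive expansion condition of [7]. This paper addresses both conditions.

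### A. Main Contributions

Let $c$ be the probability with which the views are conditionally independent, and let $\pi_{\max}$ be the larger class probability. The learner may have a weak predictor, or *teacher*, for each view. The teachers enter through an observable number $\vartheta\in[0,1]$, which equals $1$ if either teacher is absent. We show that the computational threshold is
$$c=\vartheta\,\pi_{\max}.$$

Above the threshold, Theorem 2 learns both halfspaces to any accuracy in polynomial time. The main observation is that distinguishing true pairs from shuffled pairs is a halfspace problem with Massart noise. Known algorithms for that noise model do not recover the target. Once $c>\vartheta\pi_{\max}$, however, their guarantee forces them to find a substantial set of pairs whose labels almost always differ. We use this set to manufacture clean training data.

Below the threshold, Theorem 6 shows that no statistical query (SQ) algorithm with polynomial resources improves on the teachers by a constant. The hard distributions are exactly separable with inverse-polynomial margin. Thus the centering assumption of [10] cannot be dropped for SQ algorithms. The class-conditional $\chi^2$-information between the views also tends to zero, so the lower bound applies to every expansion constant below that of independent views.

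### B. Related Works

Relaxations of independence in co-training go back to Abney [11]. Balcan, Blum, and Yang [7] introduced expansion and proved that it suffices when the base class is learnable from positive examples alone. General halfspaces are not covered by that result. The expansion-based guarantees in [2], [5] concern predictors that achieve small values of suitable objectives, and do not bound the cost of finding them. The closest algorithmic result is [10]. It permits any inverse-polynomial $c$ under its geometric assumptions, and Theorem 2 requires none of those assumptions.

Our algorithm calls the Massart learner of Diakonikolas, Gouleakis, and Tzamos [12], in the form given by Diakonikolas, Kane, and Tzamos [13]. Comparing true and shuffled pairs is standard in contrastive learning [4], and treating unlabeled data as noisy negatives is standard in learning from positive examples [14]. Representing agreement of two halfspaces by a bilinear form is also a known device. Our contribution on this side is the reduction that reaches the exact threshold and then removes the remaining error.

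The lower bound uses the correlation method of [15] and the hidden-direction and Gaussian quadrature techniques of [16]. Hiding a class in narrow intervals and lifting to monomials follows the Massart lower bounds of [17], [18]. Our setting requires a joint law for two views whose labels agree with probability one and whose dependence meets the threshold. Constructing that law is the new step.

### C. Paper Outline

Section II defines the learning problem. Section III presents the algorithm. Section IV gives the matching lower bound and evaluates the threshold for balanced classes. Section V discusses what remains open. All proofs appear in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

For measures, $\mu\ge\nu$ means that $\mu(A)\ge\nu(A)$ for every measurable $A$. We write $\chi^2(\mu\|\nu)=\int(d\mu/d\nu-1)^2d\nu$ and $[m]=\{1,\dots,m\}$. The symbol $\otimes$ denotes a product of measures or a tensor product of vectors, and $\|\cdot\|$ is the Euclidean norm. The expression $a=(1\pm\zeta)b$ means $|a-b|\le\zeta b$.

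### B. Two-View Learning Problem

An example consists of views $X_1,X_2\in\mathbb R^N$ and a label $Y\in\{\pm1\}$. Let $\pi_y=\Pr(Y=y)>0$, with maximum $\pi_{\max}$ and minimum $\pi_{\min}$. We assume throughout that there are unknown vectors $w_1,w_2$ with
$$Y\langle w_j,X_j\rangle>0\quad\text{almost surely},\qquad j=1,2.$$
Affine separators are included by appending a constant coordinate. In statements about running time, the coordinates are rational.

Let $P$ be the law of $(X_1,X_2)$, with marginals $P_1,P_2$. A superscript $y$ indicates conditioning on $Y=y$. Taking the first view of one example and the second view of another gives a *shuffled pair*, with law $Q=P_1\otimes P_2$. Each view determines its own label, and $\mathcal S$ denotes the set of pairs whose labels are equal.

**Definition 1 (Weak dependence).** The views are *$c$-weakly dependent* if $P^y\ge c\,P_1^y\otimes P_2^y$ for both labels $y$.

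This is a Doeblin condition on the channel from $X_1$ to $X_2$: with probability $c$, the channel erases everything except the label. Conditional independence is the case $c=1$.

**Definition 2 (Expansion).** The views are *$\kappa$-expanding* if, for both labels $y$ and all classifiers $f_1,f_2:\mathbb R^N\to\{\pm1\}$,
$$P^y\big(f_1(x_1)\ne f_2(x_2)\big)\ \ge\ \kappa\,(P_1^y\otimes P_2^y)\big(f_1(x_1)\ne f_2(x_2)\big).$$

Independent views have $\kappa=1$. Definition 2 implies the expansion condition of [7] with the same constant.

**Lemma 1 (Agreement as a certificate).**

1. *$c$-weak dependence implies $c$-expansion. If $\chi^2(P^y\|P_1^y\otimes P_2^y)\le\alpha^2$ for both $y$, then the views are $(1-\alpha)$-expanding.*
2. *Under $\kappa$-expansion, for any $f_1,f_2$ there is a map $\sigma:\{\pm1\}\to\{\pm1\}$ such that*
$$\sum_{j=1}^2\Pr\big(f_j(X_j)\ne\sigma(Y)\big)\le\frac2\kappa\Pr\big(f_1(X_1)\ne f_2(X_2)\big).$$

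Statements of this kind are well known [6]–[8], and Appendix A gives the short proof. The lemma settles the statistical question. One can search exhaustively for two halfspaces that agree on an unlabeled sample and are far from constant, and then fix their common sign with one label. By uniform convergence, $\mathrm{poly}(N,1/\kappa,1/\pi_{\min},1/\varepsilon)$ pairs suffice for error $\varepsilon$. The threshold studied below is therefore purely computational.

### C. Teachers

The learner is given efficiently computable teachers $g_1,g_2:\mathbb R^N\to\{\pm1\}$. An absent teacher is represented by a constant function. The teachers divide the pairs into at most four *cells*
$$C_v=\{(x_1,x_2):g_1(x_1)=v_1,\ g_2(x_2)=v_2\}.$$
Define
$$\vartheta=\min_{v:\,Q(C_v)>0}\frac{P(C_v)}{Q(C_v)},\qquad \Delta^\star=\max_v\Big\{\frac{c}{\pi_{\max}}Q(C_v)-P(C_v)\Big\}.$$
Then $\Delta^\star>0$ exactly when $c>\vartheta\pi_{\max}$. If either teacher is constant, then $\vartheta=1$.

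## III. Efficient Learning Above the Threshold

### A. Polynomial-Time Guarantee

**Theorem 2 (Co-training without geometric assumptions).** *Suppose that the views are $c$-weakly dependent with $c>\vartheta\pi_{\max}$. There is an algorithm that, given $\Delta\in(0,\Delta^\star]$ and $\varepsilon\in(0,1)$, uses one labeled example and $\mathrm{poly}(N,1/\Delta,1/\varepsilon)$ unlabeled pairs. With probability at least $1-\varepsilon$, it returns halfspaces $f_1,f_2$ satisfying*
$$\Pr\big(f_j(X_j)\ne Y\big)\le\varepsilon,\qquad j=1,2.$$
*Its running time is polynomial in $N$, $1/\Delta$, $1/\varepsilon$, and the bit length of the examples.*

The theorem is proved in Appendix D. The algorithm does not need to know $c$ or the class proportions.

Two consequences of weak dependence are used repeatedly. Put $\theta_0=c/\pi_{\max}\le2$. On pairs whose labels both equal $y$, we have $P=\pi_yP^y$ and $Q=\pi_y^2P_1^y\otimes P_2^y$. Hence
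$$P(\mathcal S)=1,\qquad P\ge\theta_0Q\ \text{ on }\mathcal S.\tag{1}$$
It follows that $\Delta\le\theta_0Q(\mathcal S^{\mathsf c})=2c\pi_{\min}$, and so
$$c\,\pi_{\min}\ge\Delta/2,\qquad \pi_{\min}\ge\Delta/2,\qquad\theta_0\ge c\ge\Delta.\tag{2}$$

### B. Detecting Unequal Labels

We use the following published result.

**Theorem 3 (Halfspaces with Massart noise [12], [13]).** *Let $(Z,L)\in\mathbb R^M\times\{\pm1\}$ satisfy $\Pr(L\ne\operatorname{sign}\langle W,Z\rangle\mid Z)\le\eta<1/2$ almost surely, for some $W$. Given $\eta$ and $\varepsilon'>0$, an algorithm using $\mathrm{poly}(M,1/\varepsilon')$ examples returns, with probability at least $0.99$, an efficiently computable $h$ with $\Pr(h(Z)\ne L)\le\eta+\varepsilon'$. Its running time is polynomial in $M$, $1/\varepsilon'$, and the bit length of the examples.*

The set $\mathcal S$ is a halfspace in the feature $x_1\otimes x_2$. If true pairs are marked positive and shuffled pairs negative, then (1) bounds the noise rate at every point. Giving the shuffled pairs a small weight yields the next lemma, proved in Appendix B.

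**Lemma 4 (A detector of unequal labels).** *Suppose that we are given a cell $C$ and $\theta\le\theta_0$ with $\theta Q(C)-P(C)\ge\Delta/2$. For any $p\in(0,\Delta/2)$, using $\mathrm{poly}(N,1/\Delta,1/p)$ unlabeled pairs and polynomial time, one can find with probability at least $0.98$ an efficiently decidable set $D$ such that*
$$Q(D)\ge\Delta/8,\qquad Q(D\cap\mathcal S)\le p/\Delta.\tag{3}$$

The lower bound on $Q(D)$ does not depend on $p$. False detections can therefore be made so rare that none affects a sample of prescribed polynomial size.

### C. From a Detector to Separators

Draw a shuffled pair $(a_1,a_2)$ from $D$. The section of $D$ through $a_1$ is a nearly pure region of the second view. The section through $a_2$ is a nearly pure region of the first view, with the opposite label. By weak dependence, the true partners of a pure region cover its whole class. This provides clean pairs with unequal labels, which a linear program separates from true pairs. Fixing one argument of the resulting bilinear form gives a halfspace in the other.

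**Lemma 5 (Recovering the separators).** *For every $\varepsilon_0\in(0,1)$ there is an explicit $p\in(0,\Delta/2)$, with $1/p=\mathrm{poly}(N,1/\Delta,1/\varepsilon_0)$, for which the following holds. Given $D$ satisfying (3), a polynomial-time procedure using only unlabeled pairs returns, with probability at least $\Delta/10$, halfspaces satisfying*
$$\sum_{j=1}^2\Pr\big(f_j(X_j)\ne sY\big)\le\varepsilon_0\quad\text{for some }s\in\{\pm1\}.$$

The proof is in Appendix C. Theorem 2 follows by repeating the procedure and recognizing a successful run through Lemma 1.

## IV. Hardness Below the Threshold via Moment Matching

### A. Statistical Query Model

We strengthen the SQ model of [19] by giving the learner some labeled examples and allowing queries on several examples at once. The latter makes statistics of shuffled pairs available.

An *$(\ell,M,\tau)$-learner* receives $\ell$ independent labeled examples and makes at most $M$ adaptive queries. A query is a $[-1,1]$-valued function of $\ell$ independent unlabeled pairs. Its answer may be any number within $\tau$ of its expectation. The learner has unlimited computation and outputs arbitrary classifiers $f_1,f_2$.

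### B. Lower Bound

Fix a law $q$ for $(V_1,V_2,O)\in\{\pm1\}^3$, which specifies the desired behavior of the teachers and the label. Assume that $\Pr(O=+1)=\pi\in[1/2,1)$ and that $V_1,V_2$ are independent given $O$. Each $V_j$ is either constant or takes both values with positive probability under each value of $O$. Using $q$ also for its marginals, set
$$\vartheta(q)=\min_{v_1,v_2}\frac{q(v_1,v_2)}{q(v_1)q(v_2)},\qquad e_j=\min_{\sigma}\Pr\big(\sigma(V_j)\ne O\big),$$
where the first minimum is over the support. Thus $e_j$ is the least error attainable from teacher $j$ alone.

**Theorem 6 (The teachers cannot be improved).** *There is an absolute constant $a>0$ with the following property. Fix $q$ as above and $c<\vartheta(q)\pi$. For all sufficiently large $N$ there is a finite family of linearly separable two-view distributions in dimension $N$, with common teachers, each of which satisfies:*

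1. *The teachers' outputs have the law of $(V_1,V_2)$, and their joint law with $Y$ is within $o(1)$ of $q$ in total variation. In particular, $\vartheta=\vartheta(q)$ and $\pi_{\max}=\pi+o(1)$.*
2. *The views are $c$-weakly dependent, and $\chi^2(P^y\|P_1^y\otimes P_2^y)\le(\log N)^{-2}$ for both $y$.*
3. *The coordinates have $\mathrm{polylog}(N)$ bits, and $Y\langle w_j,X_j\rangle\ge N^{-1}\|w_j\|\operatorname{ess\,sup}\|X_j\|$ almost surely.*

*Moreover, consider any $(\ell,M,\tau)$-learner with*
$$\ell\le e^{a\sqrt{\log N}},\qquad \max\{M,1/\tau\}\le N^{a\sqrt{\log N}/\log\log N}.$$
*There is a valid way of answering its queries such that, for a uniformly random member of the family, with probability $1-o(1)$,*
$$\Pr\big(f_j(X_j)\ne Y\big)\ge e_j-o(1),\qquad j=1,2.$$

Theorem 6 is proved in Appendix G, using the construction described next.

**Remark 1 (Expansion does not suffice).** By Lemma 1, the hard distributions are $(1-1/\log N)$-expanding. Their conditional mutual information $I(X_1;X_2\mid Y)$ also tends to zero. They are learnable from polynomially many pairs and one label by exhaustive search.

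### C. A Pair Law with Gaussian Moments

We encode the label in a small displacement from a Gaussian quadrature node. Negative labels occur only at the few central nodes, so a polynomial of low degree reads the label. The quadrature as a whole matches many more moments than that degree.

We need the following classical facts [20]. Let $r_1<\dots<r_m$ be the zeros of the degree-$m$ Hermite polynomial for the standard Gaussian measure. Then
$$|r_i|\le2\sqrt m,\qquad r_{i+1}-r_i\ge1/\sqrt m.\tag{4}$$
There are also weights $\lambda_i>0$ such that $\sum_i\lambda_i\psi(r_i)=\mathbb E\psi(G)$ for $G\sim\mathcal N(0,1)$ and every polynomial $\psi$ of degree at most $2m-1$.

For large $m$, put
$$\zeta=m^{-4},\quad\delta=m^{-4m},\quad J=\lceil2\log_2m\rceil,\quad I=\{i:|r_i|\le2\sqrt J\}.$$
Markov's inequality, the bound $\mathbb EG^{2J}\le J^J$, and (4) give
$$\sum_{i\notin I}\lambda_i\le4^{-J}\le\zeta,\qquad k:=|I|=O\big(\sqrt{m\log m}\big).\tag{5}$$
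Let $K_i^+=[r_i+\delta,r_i+2\delta]$ and $K_i^-=[r_i-2\delta,r_i-\delta]$. Given probability vectors $\omega^+,\omega^-$ on $[m]^2$, generate variables as follows.

1. Draw $(V_1,V_2,O)\sim q$, and then $(i_1,i_2)\sim\omega^O$.
2. Set $Y=-1$ if $O=-1$ and $i_1,i_2\in I$. Otherwise set $Y=+1$.
3. Draw $T_j$ uniformly from $K_{i_j}^Y$, independently for $j=1,2$.

**Lemma 7 (Exact moment matching).** *For large $m$ one can choose $\omega^o_{ii'}=(1\pm\zeta)\lambda_i\lambda_{i'}$ so that, given $O=o$, the pair $(T_1,T_2)$ has the moments of $\mathcal N(0,\mathbf I_2)$ up to degree $m-1$ in each variable. Its density $F_o$ relative to that Gaussian is at most $\Lambda:=m^{9m}$.*

**Lemma 8 (Dependence of the construction).** *With these weights, $\Pr(Y\ne O)\le4\zeta$. The variables $(V_1,T_1)$ and $(V_2,T_2)$ are $(1-O(\zeta))\vartheta(q)\pi$-weakly dependent. Given either label, their joint law has $\chi^2$-divergence $O(\zeta)$ from the product of its marginals. The implied constants depend only on $q$.*

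The lemmas are proved in Appendices E and F. The constant $\vartheta(q)\pi$ comes from pairs in which both nodes lie outside $I$. Such pairs are rare, which is why the $\chi^2$-divergence can vanish while the weak dependence constant stays bounded away from one.

### D. Case Study: Balanced Classes

Suppose that $\pi_+=\pi_-=1/2$. Call a teacher unbiased if it predicts each label with probability $1/2$. Two unbiased teachers that disagree with probability $\beta\le1/2$ have $\vartheta=2\beta$ and $\Delta^\star=(c-\beta)/2$. Theorems 2 and 6 give the following thresholds, with balance holding up to $o(1)$ in the lower bounds.

| Information available | Polynomial time | Superpolynomial SQ complexity |
|---|---|---|
| No teacher | $c>1/2$ | $c<1/2$ |
| One teacher, with any fixed error in $(0,1/2)$ | $c>1/2$ | $c<1/2$ |
| Two unbiased teachers, with disagreement $\beta\in(0,1/2]$ | $c>\beta$ | $c<\beta$ |

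For the last lower bound, let each $V_j$ equal $O$ flipped with probability $e$, where $2e(1-e)=\beta$.

**Example 1 (One teacher versus two).** Take $c=0.4$. A single teacher with error $0.001$ cannot in general be improved by an SQ learner with polynomial resources. Such a learner cannot even obtain a constant advantage on the other view. At the same $c$, any two unbiased teachers that disagree on $35\%$ of the pairs allow learning to arbitrary accuracy in polynomial time.

## V. Concluding Remarks

For halfspaces with unrestricted marginals, conditional independence can be relaxed to weak dependence with $c>\vartheta\pi_{\max}$, and SQ algorithms can go no further. The same construction separates the statistical and computational roles of expansion. It identifies the target from polynomially many pairs, but it need not permit any efficient improvement of a teacher.

The lower bound is quasipolynomial and is proved in the SQ model. We do not have a reduction from a cryptographic assumption that preserves exact agreement between the views. The algorithm relies on exact separability, and its tolerance to pairs with conflicting labels is a further question.

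## Appendix

### A. Proof of Lemma 1

Fix $y$, and let $a$ and $b$ be the conditional probabilities that $f_1=+1$ and $f_2=+1$. Under $P_1^y\otimes P_2^y$, the classifiers disagree with probability $u=a(1-b)+b(1-a)$.

The first claim is immediate from Definition 1. Under the $\chi^2$ bound, Cauchy–Schwarz shows that the covariance of $\mathbf 1\{f_1=+1\}$ and $\mathbf 1\{f_2=+1\}$ under $P^y$ is at most
$$\alpha\sqrt{a(1-a)b(1-b)}\le\alpha u/2.$$
The disagreement under $P^y$ equals $u$ minus twice this covariance, so it is at least $(1-\alpha)u$.

For the second part, if $a+b\le1$, set $\sigma(y)=-1$ and note that $u=a+b-2ab\ge(a+b)/2$. Otherwise set $\sigma(y)=+1$ and apply the same inequality to $1-a$ and $1-b$. In both cases the two conditional errors sum to at most $2u\le(2/\kappa)P^y(f_1\ne f_2)$. Average over $y$. ∎

### B. Proof of Lemma 4

The hypothesis and $\theta\le2$ give $\theta\ge\Delta/2>p$ and $Q(C)\ge\Delta/4$.

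With probability $1/(1+p)$, draw a pair from $P$ and mark it $+1$. Otherwise draw from $Q$ and mark it $-1$. Reject pairs outside $C$. The acceptance probability is at least $p\Delta/8$, so polynomially many attempts supply the required sample with probability at least $0.99$. The accepted law consists of $P|_C$ with mark $+1$ and $pQ|_C$ with mark $-1$, normalized by
$$Z_0=P(C)+pQ(C)\le2.$$

Use the feature $x_1\otimes x_2$ and the target $w_1\otimes w_2$, which is positive exactly on $\mathcal S$. Outside $\mathcal S$, all marks are correct almost surely. On $\mathcal S\cap C$, (1) gives
$$pQ\le\eta\,(P+pQ),\qquad\eta:=\frac p{\theta+p}<\frac12.$$
Thus the noise rate is at most $\eta$ given the pair, and hence also given the feature.

Apply Theorem 3 with $\varepsilon'=p\Delta/48$, and let $D=\{(x_1,x_2)\in C:h(x_1\otimes x_2)=-1\}$. On success,
$$P(D)+pQ(C\setminus D)\le\eta Z_0+2\varepsilon'.$$
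Since $Z_0\le(\theta+p)Q(C)-\Delta/2$ and $\theta+p\le3$, we have $\eta Z_0\le pQ(C)-p\Delta/6$. Therefore
$$P(D)+p\Delta/8\le pQ(D).$$
This gives both $Q(D)\ge\Delta/8$ and $P(D)\le p$. By (1) and (2), $Q(D\cap\mathcal S)\le P(D)/\theta_0\le p/\Delta$. ∎

### C. Proof of Lemma 5

Put $\xi=\varepsilon_0\Delta^2/16$. By the $\varepsilon$-net theorem [21], there is $n=O(N^2\xi^{-1}\log(1/\xi))$ such that $n$ independent draws from any law on $\mathbb R^{N^2}$ meet every closed halfspace of mass greater than $\xi$, with probability at least $0.995$. Set
$$\iota=\frac1{200n},\qquad p=\frac{\Delta^2\iota}{800}.$$
Then (3) gives $Q(\mathcal S\mid D)\le\iota/100$.

*Step 1: Two nearly pure regions.* Draw $(a_1,a_2)\sim Q(\cdot\mid D)$, and define
$$G_2=\{x_2:(a_1,x_2)\in D\},\qquad G_1=\{x_1:(x_1,a_2)\in D\}.$$
The point $a_1$ has density $P_2(G_2)/Q(D)$ relative to $P_1$. Hence $P_2(G_2)<\Delta/400$ with probability at most $0.02$.

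The fraction of $G_2$ that shares the label of $a_1$ has expectation $Q(\mathcal S\mid D)$. It therefore exceeds $\iota$ with probability at most $0.01$. Both bounds also hold for $G_1$. Finally, $a_1$ and $a_2$ have equal labels with probability at most $0.01$.

Let $s$ be the label of $a_2$. With probability at least $0.93$, we thus have $P_j(G_j)\ge\Delta/400$ for both $j$, and
$$\Pr(Y=s\mid X_2\in G_2)\ge1-\iota,\qquad\Pr(Y=-s\mid X_1\in G_1)\ge1-\iota.\tag{6}$$
Assume from now on that these bounds hold.

*Step 2: Covering the classes.* Let $\nu_1$ be the law of $X_1$ given $X_2\in G_2$, and let $\nu_2$ be the law of $X_2$ given $X_1\in G_1$. For every measurable $A$, weak dependence and (6) give
$$\nu_1(A)\ge\frac{\pi_sP^s(A\times G_2)}{P_2(G_2)}\ge c\,P_1^s(A)\,\frac{\pi_sP_2^s(G_2)}{P_2(G_2)}\ge\frac c2P_1^s(A).$$
In the same way, $\nu_2\ge(c/2)P_2^{-s}$.

The laws $Q(\cdot\mid D)$, $\nu_1$, and $\nu_2$ are sampled by rejection. Their acceptance probabilities are at least $\Delta/400$, so a polynomial cap on the attempts adds failure probability at most $0.01$.

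*Step 3: A bilinear separator.* Draw $n$ pairs from $P$ and $n$ pairs from $\nu_1\otimes\nu_2$. By (6), all pairs in the second sample have labels $(s,-s)$, except with probability $2n\iota=0.01$. By linear programming, find a matrix $W$ with $x_1^\top Wx_2\ge1$ on the first sample and $x_1^\top Wx_2\le-1$ on the second. A multiple of $w_1w_2^\top$ is feasible.

Except with a further probability of $0.01$, the choice of $n$ ensures that
$$P(x_1^\top Wx_2\le0)\le\xi,\qquad(\nu_1\otimes\nu_2)(x_1^\top Wx_2\ge0)\le\xi.$$
Now $P\ge c\pi_yP_1^y\otimes P_2^y$ and $\nu_1\otimes\nu_2\ge(c^2/4)P_1^s\otimes P_2^{-s}$. With (2), this yields
$$(P_1^y\otimes P_2^{y'})\big(yy'\,x_1^\top Wx_2\le0\big)\le\frac{4\xi}{\Delta^2}=\frac{\varepsilon_0}4\tag{7}$$
for $(y,y')\in\{(s,s),(s,-s),(-s,-s)\}$. Steps 1–3 succeed together with probability at least $0.9$.

*Step 4: Fixing one argument.* Draw a fresh pair $(b_1,b_2)\sim Q$ and output
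$$f_1(x)=-\operatorname{sign}(x^\top Wb_2),\qquad f_2(x)=\operatorname{sign}(b_1^\top Wx).$$
The labels of $(b_1,b_2)$ are $(s,-s)$ with probability $\pi_+\pi_-\ge\Delta/4$. Given this event, (7) bounds the expected error of each $f_j$ relative to $sY$ by $\varepsilon_0/4$. By Markov's inequality, the two errors sum to at most $\varepsilon_0$ with conditional probability at least $1/2$. The total success probability is at least $0.9\Delta/8\ge\Delta/10$. ∎

### D. Proof of Theorem 2

Put $\gamma=\min\{\varepsilon/2,\Delta/8\}$ and $\varepsilon_0=\gamma\Delta/8$. Consider every cell $C$ and every multiple $\theta$ of $\Delta/2$ in $(0,2]$. The cell attaining $\Delta^\star$, together with the largest such $\theta\le\theta_0$, satisfies the hypothesis of Lemma 4.

For each $(C,\theta)$, run the procedures of Lemmas 4 and 5 independently $O(\Delta^{-1}\log(4/\varepsilon))$ times. Abort any run that exceeds its polynomial budget or meets an infeasible program. With probability at least $1-\varepsilon/4$, some candidate satisfies the conclusion of Lemma 5.

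On fresh unlabeled pairs, estimate each candidate's disagreement and its probabilities $\Pr(f_1=\pm1)$. By Hoeffding's inequality, polynomially many pairs make all estimates accurate to $\gamma\Delta/8$, with probability at least $1-\varepsilon/4$. Accept any candidate whose estimated disagreement is at most $\gamma\Delta/4$ and whose two estimated output probabilities are at least $\Delta/3$. A successful candidate passes, because $\pi_{\min}\ge\Delta/2$.

An accepted candidate has true disagreement at most $\gamma\Delta/2$. By Lemma 1 and $c\ge\Delta$, its errors relative to some $\sigma(Y)$ sum to at most $\gamma$. Each output of $f_1$ has probability at least $\Delta/3-\gamma\Delta/8>\gamma$, so $\sigma$ is not constant. Thus $\sigma(Y)=\pm Y$.

Finally, negate both classifiers if $f_1$ misclassifies the labeled example. This selects the wrong sign with probability at most $\gamma\le\varepsilon/2$. ∎

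### E. Proof of Lemma 7

Let $L_a(t)=\prod_{i\ne a}(t-r_i)/(r_a-r_i)$ be the Lagrange polynomials. The quadrature formula gives
$$\lambda_a=\mathbb EL_a(G)=\mathbb EL_a(G)^2.$$
By (4), the leading coefficient of $L_a$ has magnitude at least $(4\sqrt m)^{-(m-1)}$. A monic polynomial of degree $m-1$ has Gaussian second moment at least $(m-1)!\ge1$. Hence $\lambda_a\ge(16m)^{-m}$.

Also by (4), $|L_a'(t)|\le(5m)^m$ for $|t|\le3\sqrt m$. The average of $L_a$ over either $K_i^+$ or $K_i^-$ therefore differs from $\mathbf 1\{a=i\}$ by at most $\epsilon_1:=2\delta(5m)^m$.

Fix $o$. The products $L_a(t_1)L_b(t_2)$ span the polynomials of degree at most $m-1$ in each variable. The moment conditions are thus the $m^2$ linear equations
$$\mathbb E[L_a(T_1)L_b(T_2)\mid O=o]=\lambda_a\lambda_b,\qquad a,b\in[m].$$
They have the form $(\mathbf I+E)\omega^o=\lambda\otimes\lambda$, where each entry of $E$ is at most $3\epsilon_1$ in magnitude. For large $m$, the absolute row sums of $E$ are at most $3m^2\epsilon_1\le1/2$. The system therefore has a solution, and
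$$\|\omega^o-\lambda\otimes\lambda\|_\infty\le6m^2\epsilon_1=12m^2(5m)^mm^{-4m}\le\zeta(16m)^{-2m}.$$
This proves $\omega^o_{ii'}=(1\pm\zeta)\lambda_i\lambda_{i'}$, and in particular the weights are positive. They sum to one because the constant polynomial is matched.

The conditional law is supported on disjoint squares of side $\delta$ inside $[-3\sqrt m,3\sqrt m]^2$. Its Lebesgue density is at most $\delta^{-2}$, while the Gaussian density there is at least $e^{-9m}/7$. Thus $F_o\le7e^{9m}m^{8m}\le\Lambda$ for large $m$. ∎

### F. Proof of Lemma 8

The event $Y\ne O$ requires an index outside $I$. By (5), its probability is at most $2\zeta(1+\zeta)\le4\zeta$.

Given $Y$, the variables $(V_j,T_j)$ are obtained from $A_j=(V_j,i_j)$ through independent channels. Such processing preserves Definition 1 and cannot increase $\chi^2$-divergence. It suffices to study the ratio of the conditional joint law of $(A_1,A_2)$ to the product of its marginals.

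For $Y=-1$, the probability of $(v_1,i,v_2,i',Y=-1)$ is
$$(1\pm\zeta)\,q(v_1,v_2,-)\,\lambda_i\lambda_{i'}\,\mathbf 1\{i\in I\}\mathbf 1\{i'\in I\}.$$
Apart from the first factor, this has product form. The ratio is therefore $1\pm O(\zeta)$.

For $Y=+1$, the corresponding probability is
$$(1\pm\zeta)\lambda_i\lambda_{i'}\times\begin{cases}q(v_1,v_2,+),&i,i'\in I,\\ q(v_1,v_2),&\text{otherwise.}\end{cases}$$
Summing and using (5) gives $\Pr(Y=+1)=(1\pm O(\zeta))\pi$ and
$$\Pr\big(A_j=(v_j,i),\,Y=+1\big)=(1\pm O(\zeta))\,\lambda_i\,n_j(v_j,i),$$
where $n_j(v_j,i)=q(v_j,+)$ if $i\in I$, and $n_j(v_j,i)=q(v_j)$ otherwise.

If both indices lie in $I$, conditional independence under $q$ makes the ratio $1\pm O(\zeta)$. Otherwise the ratio is
$$(1\pm O(\zeta))\frac{\pi\,q(v_1,v_2)}{n_1(v_1,i)\,n_2(v_2,i')}.$$
Since $n_j\le q(v_j)$, this is at least $(1-O(\zeta))\pi\vartheta(q)$. As $\pi\vartheta(q)\le1$, the weak dependence claim follows.

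The last ratio is also bounded above by a constant depending on $q$. It applies on an event of probability $O(\zeta)$ under the product of the conditional marginals. The $\chi^2$-divergence is therefore $O(\zeta)$. ∎

### G. Proof of Theorem 6

*Step 1: Hiding a direction.* Let $d=\lceil\exp\sqrt{m\log m}\,\rceil$, which grows faster than every power of $m$. By Hoeffding's inequality, two uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product exceeding $d^{-1/4}$ in magnitude with probability at most $2e^{-\sqrt d/2}$. A union bound gives a set $\mathcal U$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with $|\langle u,u'\rangle|\le d^{-1/4}$ whenever $u\ne u'$.

For $u\in\mathcal U$, generate the variables of Section IV-C and set
$$Z_j=T_ju+Z_j^\perp,$$
where $Z_1^\perp,Z_2^\perp$ are fresh independent standard Gaussian vectors in $u^\perp$. Let $\mathbb P_u$ be the law of $(V_1,V_2,O,Z_1,Z_2)$. Let $\mathbb P_u'$ be this law conditioned on $\|Z_j^\perp\|\le2\sqrt d$ for both $j$. By Gaussian concentration, the two laws differ by at most $2e^{-d/2}$ in total variation. The hard distributions are generated from $\mathbb P'_u$.

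*Step 2: Embedding as halfspaces.* Round each coordinate of $Z_j$ to the nearest multiple of $\delta/d$, obtaining $\bar Z_j$ with $\|\bar Z_j-Z_j\|\le\delta/2$. Define
$$X_j=\big(V_j,\,1,\,\bar Z_j,\,\bar Z_j^{\otimes2},\dots,\bar Z_j^{\otimes2k}\big),$$
and let $g_j$ read the first coordinate. These maps do not depend on $u$. Put
$$\varphi(t)=\prod_{i\in I}(t-r_i)(t-r_i+3\delta)=\sum_{b=0}^{2k}\varphi_bt^b,$$
and let $w_1=w_2=w=(0,\varphi_0,\varphi_1u,\dots,\varphi_{2k}u^{\otimes2k})$. Then $\langle w,X_j\rangle=\varphi(\langle u,\bar Z_j\rangle)$.

The polynomial $\varphi$ is negative exactly on the intervals $(r_i-3\delta,r_i)$ with $i\in I$. The point $\langle u,\bar Z_j\rangle$ lies within $\delta/2$ of $K_{i_j}^Y$, so $\varphi$ has sign $Y$ there. This point is at distance at least $\delta/2$ from every root, and at least $1/(2\sqrt m)$ from all but two roots. Using also $\|\bar Z_j\|\le3\sqrt d$, we obtain
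$$Y\langle w,X_j\rangle\ge(\delta/2)^2(2\sqrt m)^{-2k},\qquad\|w\|\le(1+3\sqrt m)^{2k},\qquad\|X_j\|\le2(3\sqrt d)^{2k}.$$

By (5), $k\log d=O(m\log m)$. The dimension and the inverse normalized margin are thus at most $m^{C_0m}$ for an absolute constant $C_0$. Given $N$, take the largest $m$ with $m^{C_0m}\le N$ and pad with zeros. Then
$$m=\Theta\Big(\frac{\log N}{\log\log N}\Big),\qquad\log d=\Theta\big(\sqrt{\log N}\big).\tag{8}$$
Each coordinate has $O(km\log m)$ bits, which completes property 3. The views are obtained from $(V_j,T_j)$ by independent channels. Properties 1 and 2 therefore follow from Lemma 8, since $\zeta=o((\log N)^{-2})$.

*Step 3: A query distinguishes few directions.* By (8), it suffices to treat
$$\ell=\lfloor d^{1/4}\rfloor,\qquad\tau=d^{-m/10},\qquad M\le1/\tau.$$
Let $\mathbb P_0$ be the law under which $(V_1,V_2,O)\sim q$ and $Z_1,Z_2$ are standard Gaussian vectors, independent of each other and of $(V_1,V_2,O)$. The likelihood ratio of $\mathbb P_u$ is
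$$R_u=F_O\big(\langle u,Z_1\rangle,\langle u,Z_2\rangle\big)\le\Lambda.$$

Expand $F_o$ in the orthonormal Hermite basis, with coefficients $\hat F_o(b,b')$. By Lemma 7, the constant coefficient is one, the coefficients with $1\le b+b'<m$ vanish, and their squares sum to at most $\Lambda$. The standard identity for Hermite polynomials of correlated Gaussians gives
$$\mathbb E_0[R_uR_{u'}]=\sum_oq(o)\sum_{b,b'}\hat F_o(b,b')^2\langle u,u'\rangle^{b+b'}.$$
Thus $|\mathbb E_0[R_uR_{u'}]-1|\le\Lambda d^{-m/4}$ for $u\ne u'$. For large $m$, the centered likelihood ratios $R_u^{\otimes\ell}-1$ of $\ell$ examples consequently have pairwise inner products at most $2\ell\Lambda d^{-m/4}\le\tau^2/8$ in magnitude. Their squared norms are at most $\Lambda^\ell$.

Let $\psi$ be any $[-1,1]$-valued function of $\ell$ copies of $(V_1,V_2,O,Z_1,Z_2)$. Let $\mathcal B$ be the set of $u$ with $\mathbb E_u\psi-\mathbb E_0\psi>\tau/2$. By Cauchy–Schwarz,
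$$\frac{\tau^2}4|\mathcal B|^2\le\mathbb E_0\Big[\Big(\sum_{u\in\mathcal B}(R_u^{\otimes\ell}-1)\Big)^2\Big]\le|\mathcal B|\Lambda^\ell+\frac{\tau^2}8|\mathcal B|^2.$$
Hence $|\mathcal B|\le8\Lambda^\ell/\tau^2$, and the same bound holds for $-\psi$. Passing from $\mathbb P_u$ to $\mathbb P'_u$ changes the expectation by at most $4\ell e^{-d/2}\le\tau/2$. Therefore
$$\big|\{u\in\mathcal U:|\mathbb E_u'\psi-\mathbb E_0\psi|>\tau\}\big|\le16\Lambda^\ell/\tau^2.\tag{9}$$

*Step 4: Adaptivity and labeled examples.* Answer each query by its expectation under $\mathbb P_0$ whenever that answer is valid, and by its true expectation otherwise.

Fix the learner's random bits. For each possible labeled sample $S$, consider the run in which every answer is the $\mathbb P_0$ expectation. Its queries and its outputs $f_1,f_2$ depend only on $S$. Append the two functions $\mathbf 1\{f_j(X_j)\ne O\}$ to its list of queries. Let $\mathcal B(S)$ be the union of their exceptional sets in (9), so that
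$$|\mathcal B(S)|\le16(M+2)\Lambda^\ell/\tau^2.$$

For every $u$, the law of $(V_1,V_2,O,Z_1,Z_2,Y)$ has density at most $4\Lambda$ relative to the product of $\mathbb P_0$ and a uniform label. Here one factor of two accounts for the label and one for the conditioning. This reference law does not depend on $u$. For uniform $u\in\mathcal U$, it follows that
$$\Pr\big(u\in\mathcal B(S)\big)\le\frac{(4\Lambda)^\ell\cdot16(M+2)\Lambda^\ell\tau^{-2}}{|\mathcal U|}.$$
The logarithm of the numerator is $O(d^{1/4}m\log m+m\log d)=o(\sqrt d)$. The probability is therefore $o(1)$.

If $u\notin\mathcal B(S)$, the actual run coincides with the run just described. Under $\mathbb P_0$, the vector $Z_j$ is independent of $(V_j,O)$, so $\mathbb P_0(f_j(X_j)\ne O)\ge e_j$. The appended queries and Lemma 8 now give
$$\Pr\big(f_j(X_j)\ne Y\big)\ge e_j-\tau-4\zeta=e_j-o(1),\qquad j=1,2.$$
Averaging over the learner's random bits completes the proof. ∎
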